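\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\gm}{\gamma}
\newcommand{\gmo}{\gamma_{0}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pto}{\xrightarrow{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Bayesian Variable Selection at the Recovery Threshold\\ of an Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider variable selection with Zellner's $g$-prior in high-dimensional normal linear regression. Agarwal, Dutta and Mukhopadhyay prove that the posterior concentrates on the true model if this model is small and well separated from its competitors. We replace separation by the requirement that selection be possible at all. For every design, fixed or random and with any pattern of collinearity, suppose that some procedure which knows the sparsity, the error variance and the signal strength recovers almost every true model. Then so does the $g$-prior posterior, once the signal strength is multiplied by an explicit factor. Here `almost every' refers to a uniformly chosen support and Gaussian coefficients. The factor cannot be reduced in general. It tends to one for the unit information prior and coefficients of constant order, so this prior attains the recovery threshold of each individual design. We also strengthen the original theorem at a fixed true model, allowing its size to be proportional to the sample size $n$ instead of smaller than $n^{1/3}$.
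\end{abstract}

\section{Introduction}\label{sec:intro}

In a normal linear regression with $n$ observations and $p$ covariates, variable selection asks for the set $\gmo$ of the $s$ covariates with non-zero coefficients. A Bayesian method has \emph{variable selection consistency} (VSC) if the posterior probability of $\gmo$ tends to one. Motivated by covariates that come in correlated groups, \citet{ADM} combine the $g$-prior of \citet{Zellner} with a model prior that penalizes size. Their Theorem~1 gives VSC for random covariates, polynomially growing $p$, and $s$ of order $n^{b}$ with $b<1/3$. Its key assumption, labelled (A3) there, is a separation condition: no model of moderate size which omits a true covariate comes within squared distance $\delta n$ of the true mean.

Conditions of this kind are standard. In the frequentist literature, \citet{SPZ} and \citet{GZF} analyse best subset selection through a separation margin, and \citet{ZLY} extend this approach to unknown sparsity and structured model lists. \citet{GA} find the minimax sample size, up to constants, over a class of correlated Gaussian designs. More precise results are known for designs with independent entries \citep{RXZ,NT}. Recovery of a randomly chosen support has been studied under coherence conditions by \citet{Tropp} and \citet{CP}.

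In the Bayesian literature, \citet{NH} and \citet{CSV} prove VSC under eigenvalue, compatibility or identifiability conditions. \citet{YWJ} treat the $g$-prior under a restricted eigenvalue condition, with $s\lesssim n/\log p$. \citet{Rossell} bounds posterior model probabilities directly by the distances from the true mean to the competing models.

These results leave a gap when covariates are grouped. If each covariate is a combination of two other members of its group, then (A3) and the restricted eigenvalue condition fail for every true model, although selection may be perfectly possible. Lower bounds for a worst-case design do not say whether a given prior does as well as one can on the design at hand.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, closes this gap for almost every true model. It makes \emph{no assumption on the design}. If any procedure is consistent at signal level $h$, then the posterior of \citet{ADM} is consistent at level $(1+\eta)Ah$, where $\eta>0$ is arbitrary and $A$ is explicit and free of the design. For the unit information prior, $A\to1$ when the coefficients are of constant order, and the sufficient condition then meets the trivial necessary one. We also show that $A$ cannot be lowered and that `almost every' cannot be changed to `every'. We know of no earlier consistency theorem that reaches the threshold of each individual design.

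In Section~\ref{sec:fixed} we return to a fixed true model. Theorem~\ref{thm:fixed} contains the theorem of \citet{ADM}, needs no truncation of the model space, and reaches $s$ of order $n$ with $p$ polynomial in $n$. Section~\ref{sec:discussion} discusses the scope of the results. The theorems are proved in the Appendix (Section~\ref{sec:app}), and the remaining statements in the Supplement (Section~\ref{sec:supp}).

\subsection{Notations}
\begin{enumerate}
\itemsep0em
\item All quantities may depend on $n$ unless called fixed, and limits are taken as $n\to\infty$. We write `w.h.p.' for `with probability tending to one', and $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$.
\item For $\gm\subseteq\{1,\dots,p\}$, $X_\gm$ consists of the columns of the $n\times p$ design matrix $X$ indexed by $\gm$. Its rank is $\rho_\gm$, and $P_\gm$ is the orthogonal projection on its column space.
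\item For the response vector $y$ and $t>0$, put $R_\gm=y'(I-P_\gm)y$ and $Q^t_\gm=y'y/t+R_\gm$. The subscript $0$ in $\rho_0$, $P_0$, $R_0$ and $Q_0^t$ stands for $\gmo$.
\item We put $b_\gm=\binom ps\big/\binom p{|\gm|}$, where $s=|\gmo|\ge1$, and $\psi(x)=e^x-1$.
\end{enumerate}

\section{The Regression Model and the Prior}\label{sec:model}

The data follow $y=\mu+\varepsilon$, where $\mu=X_{\gmo}\beta_{\gmo}$ and the error $\varepsilon\sim N(0,\sigma^2I)$ is independent of $(X,\gmo,\beta_{\gmo})$.

\paragraph{Prior Setup.} We keep the prior of \citet{ADM}. With hyperparameters $g$ and $k$, and with $^{+}$ denoting the Moore--Penrose inverse, it is
\[
\beta_\gm\mid\gm,\sigma^2,X\sim N\big(0,g\sigma^2(X_\gm'X_\gm)^+\big),\qquad
\pi(\sigma^2)\propto\sigma^{-2},\qquad
\pi(\gm)\propto k^{-|\gm|}\binom p{|\gm|}^{-1}.
\]
Unless stated otherwise, all $2^p$ models are allowed. Discarding wrong models, for instance the large ones, can only raise the posterior probability of $\gmo$.

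The integrated likelihood of $\gm$ is proportional to $(1+g)^{-\rho_\gm/2}(Q_\gm^g)^{-n/2}$ \citep[Result~1]{ADM}. The posterior odds of $\gm$ against $\gmo$ are therefore
\begin{equation}\label{eq:odds}
W_\gm=k^{s-|\gm|}\,O_\gm^g,\qquad\text{where}\quad
O_\gm^t=b_\gm(1+t)^{(\rho_0-\rho_\gm)/2}\left(\frac{Q_0^t}{Q_\gm^t}\right)^{n/2},
\end{equation}
and VSC is the statement that $\sum_{\gm\ne\gmo}W_\gm\pto0$. The logarithmic price of one covariate is roughly
\[
\lambda=\log\big(pk\sqrt{1+g}/s\big).
\]

We shall use a second expression for the odds. If $y\sim N(0,\sigma^2(I+tP_\gm))$, then the direction $u=y/\|y\|$ has density
\begin{equation}\label{eq:angular}
f_\gm^t(u)=(1+t)^{-\rho_\gm/2}\Big(1-\frac t{1+t}\,u'P_\gm u\Big)^{-n/2}
\end{equation}
with respect to the uniform distribution on the sphere, as one sees by integrating out the radius. Thus $O_\gm^t=b_\gm f_\gm^t(u)/f_{\gmo}^t(u)$.

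\section{Variable Selection Consistency for an Arbitrary Design}\label{sec:main}

\subsection{Setup and Assumptions}

Let $X$ have any distribution; it may be non-random. For a \emph{signal level} $t>0$, let $\PP_t$ be the law under which $\gmo$ is uniform on the sets of size $s$, independently of $X$, and
\[
\mu\mid X,\gmo\sim N(0,t\sigma^2P_0).
\]
So the mean has no preferred direction within the true model. For well-conditioned true covariates of norm $\sqrt n$, coefficients of constant order correspond to $t\asymp n$. By Markov's inequality, VSC under $\PP_t$ means that frequentist VSC holds uniformly over a set of triples $(X,\gmo,\mu)$ whose probability tends to one. This is what we mean by \emph{almost every true model}.

We call a level $h$ \emph{recoverable} if there are selectors $\hat\gm=\hat\gm(X,y)$ with $\PP_h(\hat\gm\neq\gmo)\to0$. The selectors may be randomized, may take any amount of computation, and may use $s$, $\sigma$, $h$ and the distribution of $X$.

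Let $H$ be the level at which the data are generated. We assume the following.
\begin{enumerate}[({B}1)]
\itemsep0em
\item $p/s\to\infty$ and $s\lambda=o(n\log k)$.
\item Each of $k$, $g$, $k^2g/H$ and $ng/(sH)$ tends to infinity.
\end{enumerate}
Neither assumption involves the design. As $\lambda\ge\log k$, (B1) implies $s=o(n)$. If $p\ge n$ and $p,g,k$ are powers of $n$, then (B1) asks for nothing more. When $H\asymp n$, the last part of (B2) is the condition $s=o(g)$ of \citet{ADM}.

\subsection{Main Result on Variable Selection Consistency}

For a level $h$, define
\begin{equation}\label{eq:A}
\lambda_0=\log\big(p\sqrt{1+h}/s\big)\qquad\text{and}\qquad
A=\frac{e^{2s\lambda/n}-1}{e^{2s\lambda_0/n}-1}.
\end{equation}

\begin{theorem}[VSC whenever selection is possible]\label{thm:main}
Let the design be arbitrary, assume (B1) and (B2), and fix $\eta>0$. If there is a recoverable level $h\le H$ with
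\[
H\ge(1+\eta)Ah,
\]
then VSC holds under $\PP_H$. Conversely, if VSC holds under $\PP_H$, then $H$ is recoverable.
\end{theorem}

The proof is given in Section~\ref{sec:proof1}. For a default choice of hyperparameters, the two halves of the theorem meet.

\begin{corollary}[Unit information prior]\label{cor:uip}
Let $p\ge n$, $s\log p=O(n)$ and $H\asymp n$, and take $g=n$ and $k=\log n$. On every design, VSC holds under $\PP_H$ if $(1-\epsilon)H$ is recoverable for some fixed $\epsilon\in(0,1)$, and only if $H$ is recoverable.
\end{corollary}

\begin{remark}
If $s\lambda=o(n)$, then $A=(1+o(1))\lambda/\lambda_0$. When $H\asymp n$ and $p\ge n$, this condition, (B1) and (B2) hold for all $(p,s,g,k)$ admitted by Theorem~1 of \citet{ADM}. If moreover $g$ and $k$ are polynomial in $n$, as in their numerical work, then $A$ is bounded. Their method is thus within a constant factor of the best possible signal level on every design.
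\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not follow from the optimality of Bayes rules, because $\PP_H$ is far from the prior. The prior gives the true size a probability of about $k^{-s}$, and $g$ may differ from $H$ by orders of magnitude. Part~(a) of the next result shows that this mismatch has a real cost, and that the cost can equal $A$.
\end{remark}

\begin{result}[Sharpness]\label{res:sharp}
\begin{enumerate}[(a)]
\itemsep0em
\item Fix $A_0>1$ and a sufficiently small $\epsilon>0$. There are a design, sequences satisfying (B1) and (B2), and a recoverable level $h\le H$ such that $A\to A_0$ and $H=(1-2\epsilon)A_0h$, but the posterior probability of $\gmo$ tends to zero under $\PP_H$.
\item There is a design with $s=2$ on which some selector is consistent at level $n$, uniformly over all values of $\gmo$, and yet, conditionally on one particular value of $\gmo$, VSC fails for all $g$, $k$ and $H=o(n^2)$.
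\end{enumerate}
\end{result}

\subsection{An Example with Grouped Covariates}

Let $n$ be even and split $\mathbb R^n$ into $n/2$ orthogonal planes. In each plane place a group of $r\ge3$ covariates at the angles $i\pi/r$, $i=1,\dots,r$. Every covariate is then a linear combination of two others in its group. Hence some model of size $s+1$ omits a true covariate and still contains $\mu$, and the smallest eigenvalue of $X_\gm'X_\gm$ over $|\gm|=3$ is zero. Assumption (A3) of \citet{ADM} and the restricted eigenvalue condition of \citet{YWJ} thus fail for every true model.

\begin{result}\label{res:planes}
For this design, if $s^2r^2\log n=o(n)$, then every level $h\asymp n$ is recoverable. Consequently the prior of Corollary~\ref{cor:uip}, which does not use the groups, has VSC under $\PP_H$ for every $H\asymp n$.
\end{result}

\section{Variable Selection Consistency at a Fixed True Model}\label{sec:fixed}

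By Result~\ref{res:sharp}(b), recoverability does not guarantee VSC at a prescribed true model. For that purpose we use a weak form of separation. In this section $\gmo$ and $\beta_{\gmo}$ are non-random, and $X$ again has any distribution.

\paragraph{Setup and Assumptions.} We treat two versions of the posterior.
\begin{enumerate}[(i)]
\itemsep0em
\item The odds are exactly those in \eqref{eq:odds}. Put $q=k$.
\item Models with linearly dependent columns are discarded, or are retained with $\rho_\gm$ replaced by $|\gm|$ in \eqref{eq:odds}. Put $q=k\sqrt{1+g}$.
\end{enumerate}
The proof of \citet{ADM} analyses version (ii). Let $\omega=\log(q/s)$ and $\Delta_\gm=\mu'(I-P_\gm)\mu$. For a fixed $\eta\in(0,1)$ we assume the following.
\begin{enumerate}[({C}1)]
\itemsep0em
\item $p\to\infty$, $k\to\infty$, $g\ge1$, $q\ge sp^{\eta}$ and $s\lambda\le(\eta/128)\,n\log k$.
\item W.h.p., $\rho_0=s$ and $\|\mu\|^2\le\sigma^2ng$.
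\item W.h.p., every model $\gm$ with $\omega\,|\gm\setminus\gmo|\le16\lambda\,|\gmo\setminus\gm|$ satisfies
\[
n\log\Big(1+\frac{\Delta_\gm}{n\sigma^2}\Big)\ge\frac{272}\eta\,\lambda\,|\gmo\setminus\gm|.
\]
\end{enumerate}

\begin{theorem}\label{thm:fixed}
Under (C1)--(C3), VSC holds in both versions.
\end{theorem}

The proof is given in Section~\ref{sec:proof2}.

\begin{remark}
The hypotheses of Theorem~1 of \citet{ADM} imply (C1)--(C3) in version (ii). Their conditions on $(g,k)$ give $q\ge sp$ for large $n$ and $s\lambda=o(n)$. Their (A2), together with $s=o(g)$, gives the bound on $\|\mu\|$, and their (A3) gives $\rho_0=s$. Since $\lambda=\omega+\log p\le2\omega$, (C3) involves only models of size at most $33s$. For those which omit a true covariate, (A3) makes the left side of (C3) at least $n\log(1+\delta/\sigma^2)$, while the right side is $o(n)$.
\end{remark}

\begin{remark}
A requirement close to $q\ge sp^\eta$ appears in the bounds of \citet{Rossell} for supermodels. The factor $s$ cannot be dropped. Each of the $p-s$ extensions of $\gmo$ by one covariate has odds at least $(s+1)/\{(p-s)k\sqrt{1+g}\}$, so VSC fails if these models are allowed and $k\sqrt{1+g}=O(s)$.

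The two versions do differ. Suppose that all inactive columns are equal and $p\ge2s$. In version (i), the supermodels with $d=\lfloor s/(2k)\rfloor$ extra covariates have total odds at least $(1+g)^{-1/2}\binom{s+d}dk^{-d}\ge(1+g)^{-1/2}2^d$. This diverges when $s$ and $g$ are powers of $n$ and $k\le s^{1-\epsilon}$.
\end{remark}

Assumption (C1) does not force $s\log p=O(n)$. This gives the following consequence, in which the correlations among the inactive covariates are unrestricted.

\begin{corollary}[Linear sparsity]\label{cor:linear}
Fix $\sigma,\tau,\beta_{\min},c_0>0$ and $\eta\in(0,1)$. Let the rows of $X$ be independent $N(0,\Sigma)$ vectors. Suppose that the conditional covariance matrix of the true covariates, given the others, has eigenvalues at least $\tau$, and that $|\beta_j|\ge\beta_{\min}$ for $j\in\gmo$. Suppose also that
\[
n\le p\le n^{c_0},\quad n^\eta\le k\le n^{c_0},\quad 1\le g\le n^{c_0},\quad q\ge sp^\eta,\quad \beta'\Sigma\beta\le\sigma^2g/2.
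\]
Then there is $c>0$, depending only on the fixed constants, such that VSC holds whenever $s\le cn$.
\end{corollary}

The order $n$ is the largest possible, since more than $n$ columns are linearly dependent.

\section{Discussion}\label{sec:discussion}

For almost every true model, collinearity is an obstacle for the $g$-prior only to the extent that it is an obstacle for every method. Not knowing $s$, $\sigma$ and the signal level costs at most the factor $A$. Formula \eqref{eq:A} also bears on tuning: it favours a slowly growing $k$ and a value of $g$ near the signal level.

The two theorems have different scopes. Theorem~\ref{thm:main} has a sharp constant and no design condition, but it refers to Gaussian coefficients. Some of these are very small when $s$ is large, which makes recovery harder for all methods. Theorem~\ref{thm:fixed} covers fixed coefficients and linear sparsity, but needs separation, and its constants are not optimized. We do not know whether Theorem~\ref{thm:main} extends to general coefficient distributions when $s$ grows. We make no claim about the cost of computing the posterior.

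\section{Appendix}\label{sec:app}

The odds \eqref{eq:odds} are unchanged when $y$ is rescaled, so we take $\sigma=1$ in all proofs. Inequalities are asserted for sufficiently large $n$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We need two lemmas. The first rests on two familiar facts. Under a correctly specified prior the truth behaves like a posterior draw, which is called the Nishimori identity in statistical physics (see, e.g., \citealp{KMSSZ}). Also, a likelihood ratio has mean at most one under its denominator.

\begin{lemma}\label{lm:oracle}
Let $p/s\to\infty$ and $s=o(n)$, let $h$ be recoverable, and let $t\ge h$ and $a\to\infty$. Then the following hold, the first three under $\PP_t$.
\begin{enumerate}[(a)]
\itemsep0em
\item W.h.p., $\rho_0=s$, and $R_\gm\ge R_0$ for all $\gm$ with $\rho_\gm\le s$.
\item $\sum_{\gm\ne\gmo}e^{-a||\gm|-s|}\,O_\gm^t\pto0$.
\item If $\tilde f_\gm$ are probability densities on the sphere, possibly depending on $X$, then
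\[
\sum_{|\gm|>s}e^{-a(|\gm|-s)}\,b_\gm\,\tilde f_\gm(u)/f_{\gmo}^t(u)\pto0.
\]
\item $h\to\infty$ and $\lambda_0=O(h)$.
\end{enumerate}
\end{lemma}

The second lemma compares a sum of odds before and after noise is added to the response. Its constant does not depend on the number of terms, which is why no count of models enters the proof.

\begin{lemma}\label{lm:noise}
Let $B_0,B_1,\dots,B_M$ be positive definite $n\times n$ matrices with $\tr B_0\ge(n/2)\|B_0\|$, where $\|B_0\|$ is the largest eigenvalue, and let $c_1,\dots,c_M>0$. For non-random $y$ and $\tau>0$, put $\tilde y=y+\tau z$ with $z\sim N(0,I)$, and let $\tilde Q_i=\tilde y'B_i\tilde y$ and $\bar Q_i=\EE\tilde Q_i$. There is an absolute constant $c>0$ such that, for $n\ge1/c$,
\[
\PP\Big\{\sum_{i=1}^Mc_i(\tilde Q_0/\tilde Q_i)^{n/2}\ge c\sum_{i=1}^Mc_i(\bar Q_0/\bar Q_i)^{n/2}\Big\}\ge c .
\]
\end{lemma}

The converse in Theorem~\ref{thm:main} follows by taking the posterior mode as the selector. We prove the direct part, working under $\PP_H$.

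By Lemma~\ref{lm:oracle}(d), $H\ge h\to\infty$. By (B1) and (B2) we can choose $a\to\infty$ so slowly that
\begin{equation}\label{eq:a}
a=o(\lambda_0),\qquad a=o(n/s),\qquad 2a\le\log k,\qquad e^a\le k\sqrt{\frac{1+g}{1+H}} .
\end{equation}
The last condition gives $\lambda-\lambda_0\ge a$. For $0<x\le x'$ we have
\begin{equation}\label{eq:psi}
\frac{x'}x\le\frac{\psi(x')}{\psi(x)}\le e^{(x'-x)(1+1/x)},
\qquad\text{and}\qquad
d\mapsto\frac{\psi(dx')}{\psi(dx)}\ \text{ is non-decreasing}.
\end{equation}
Indeed, $\psi$ is convex with $\psi(0)=0$, $(\log\psi)'(x)\le1+1/x$, and $x\psi'(x)/\psi(x)$ is increasing. In particular $A\ge\lambda/\lambda_0\ge1$.

We work on the event of Lemma~\ref{lm:oracle}(a) with $t=H$, and split the wrong models into
\[
\mathcal M_1=\{\gm\neq\gmo:R_\gm\ge R_0\}\qquad\text{and}\qquad\mathcal M_2=\{\gm:R_\gm<R_0\}.
\]
Given $(X,\gmo)$ with $\rho_0=s$, we have $R_0\sim\chi^2_{n-s}$, so $R_0/n\pto1$. Also $\EE(y'y)\le n+sH$.

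\begin{proof}[VSC over $\mathcal M_1$]
(i) \emph{Adding noise.} Let $C=H/h>1$ and $\tilde y=y+\sqrt{C-1}\,z$, with $z\sim N(0,I)$ independent of everything else. Given $(X,\gmo)$, the vector $\tilde y/\sqrt C$ is $N(0,I+hP_0)$. Hence Lemma~\ref{lm:oracle}(b) at level $h$ applies to the odds $O_\gm^h$ computed from $\tilde y$.

Apply Lemma~\ref{lm:noise} conditionally on $(X,\gmo,y)$, with the matrices $(1+1/h)I-P_\gm$. The trace condition holds because $s\le n/2$, and the conditional means are
\[
\bar Q_\gm=y'y/h+R_\gm+(C-1)(n/h+n-\rho_\gm).
\]
Define
\[
T_\gm=e^{-a||\gm|-s|}\,b_\gm(1+h)^{(\rho_0-\rho_\gm)/2}(\bar Q_0/\bar Q_\gm)^{n/2}.
\]
For each $\epsilon>0$, the lemma gives
\[
c\,\PP\Big(\sum_{\gm\ne\gmo}T_\gm>\epsilon\Big)\le\PP\Big(\sum_{\gm\ne\gmo}e^{-a||\gm|-s|}O_\gm^h(\tilde y)>c\epsilon\Big)\to0 .
\]
So $\sum_{\gm\ne\gmo}T_\gm\pto0$. It remains to show that w.h.p.\ $W_\gm\le T_\gm$ for all $\gm\in\mathcal M_1$.

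\smallskip\noindent
(ii) \emph{Comparing the terms.} Put $K=\bar Q_0/Q_0^g$. We have $\bar Q_0\ge R_0+(C-1)(n-s)=(1+o_p(1))Cn$, and $Q_0^g/n\pto1$ by (B2). So we may assume that
\[
K\ge(1+\eta/2)A\qquad\text{and}\qquad T_\gm\le1\ \text{ for all }\gm\neq\gmo .
\]
Fix $\gm\in\mathcal M_1$, and let $x=(R_\gm-R_0)/\bar Q_0\ge0$ and $d=\max(s-\rho_\gm,0)$. Then
\begin{equation}\label{eq:ratios}
\frac{Q_\gm^g}{Q_0^g}=1+Kx,\qquad
\frac{\bar Q_\gm}{\bar Q_0}\le1+x+\frac d{n-s}\le(1+x)e^{2d/n}.
\end{equation}
The function $j\mapsto k^{s-j}e^{a|j-s|}$ is non-increasing, and $|\gm|\ge\rho_\gm$. Since $k\sqrt{(1+g)/(1+h)}=e^{\lambda-\lambda_0}$, it follows that
\begin{equation}\label{eq:WT}
\frac{W_\gm}{T_\gm}\le\exp\big\{(\lambda-\lambda_0)(s-\rho_\gm)+a|s-\rho_\gm|+d\big\}\left(\frac{1+x}{1+Kx}\right)^{n/2}.
\end{equation}
If $\rho_\gm\ge s$, the right side is at most one, because $\lambda-\lambda_0\ge a$ and $K\ge1$.

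\smallskip\noindent
(iii) \emph{Models of rank $s-d$ with $1\le d\le s$.} Let $\gm'\subseteq\gm$ index a basis of the column space of $X_\gm$. Then $\gm'\in\mathcal M_1$ has the same $x$ and $d$ as $\gm$, and $b_{\gm'}\ge\{p/(2s)\}^d$. With $\lambda_1=\lambda_0-2a$, \eqref{eq:ratios} yields
\[
1\ge T_{\gm'}\ge e^{d\lambda_1}(1+x)^{-n/2},\qquad\text{so that}\qquad x\ge x_d:=\psi(2d\lambda_1/n).
\]
The last factor in \eqref{eq:WT} is non-increasing in $x$. Therefore
\[
\frac{W_\gm}{T_\gm}\le e^{d(\lambda-\lambda_1)}\left(\frac{1+x_d}{1+Kx_d}\right)^{n/2}=e^{d\lambda}(1+Kx_d)^{-n/2}.
\]
This is at most one if $K\ge\psi(2d\lambda/n)/\psi(2d\lambda_1/n)$. By \eqref{eq:psi} and \eqref{eq:a},
\[
\frac{\psi(2d\lambda/n)}{\psi(2d\lambda_1/n)}\le\frac{\psi(2s\lambda/n)}{\psi(2s\lambda_1/n)}\le A\exp\Big(\frac{4sa}n+\frac{2a}{\lambda_1}\Big)\le(1+\eta/2)A\le K .
\]
Thus $\sum_{\gm\in\mathcal M_1}W_\gm\pto0$.
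\end{proof}

\begin{proof}[VSC over $\mathcal M_2$]
By Lemma~\ref{lm:oracle}(a), each $\gm\in\mathcal M_2$ satisfies $\ell:=|\gm|-s\ge\rho_\gm-s\ge1$. Passing to subsequences, we may treat the cases $g\le H$ and $g>H$ separately.

\smallskip\noindent
(i) \emph{The case $g\le H$.} As $R_\gm<R_0$, the ratio $Q_0^t/Q_\gm^t$ increases with $t$. Hence, by \eqref{eq:a},
\[
W_\gm\le k^{-\ell}\Big(\frac{1+H}{1+g}\Big)^{\ell/2}O_\gm^H\le e^{-a\ell}O_\gm^H ,
\]
and Lemma~\ref{lm:oracle}(b) at level $H$ completes this case.

\smallskip\noindent
(ii) \emph{The case $g>H$.} Let $t_j=\min(g,He^j)$ for $j=0,1,\dots$, and for $|\gm|>s$ put
\[
F_\gm=e^{-a(|\gm|-s)}\,b_\gm\sum_{j\ge0}e^{-j}f_\gm^{t_j}(u)\big/f_{\gmo}^H(u).
\]
Up to a constant factor, the sum over $j$ is a probability density. So $\sum_{|\gm|>s}F_\gm\pto0$ by Lemma~\ref{lm:oracle}(c).

Put $\theta=y'y/(HR_0)$ and $\vartheta=3\theta+(s+2)/n$, so that $\vartheta=O_p(s/n+1/H)$. By Lemma~\ref{lm:oracle}(d), $\lambda/H\le\lambda/(Ah)\le\lambda_0/h=O(1)$. Together with (B1), this gives $\vartheta\lambda=o_p(\log k)$. We may therefore assume that all $F_\gm\le1$ and that $4\vartheta\lambda\le\log k$, which implies $\vartheta\le1/4$.

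Fix $\gm\in\mathcal M_2$, and let $v=\log(Q_0^g/Q_\gm^g)>0$ and $j=\lfloor v\rfloor$. Replacing $g$ by $t_j$ adds the same number $w=y'y(1/t_j-1/g)$ to $Q_0^g$ and $Q_\gm^g$, and $0\le w\le\theta e^{-j}Q_0^g$. Since $e^v-1\le ve^v$,
\[
\frac{Q_0^g/Q_\gm^g}{Q_0^{t_j}/Q_\gm^{t_j}}=\frac{1+w/Q_\gm^g}{1+w/Q_0^g}\le1+\theta e^{-j}(e^v-1)\le e^{3\theta v}.
\]
As $\rho_\gm>s$ and $t_j\le g$, we get $O_\gm^g\le e^{3n\theta v/2}O_\gm^{t_j}$. The second factor in \eqref{eq:angular} increases with $t$, so $f_{\gmo}^{t_j}\ge e^{-js/2}f_{\gmo}^H$, and hence $O_\gm^{t_j}\le e^{js/2+j+a\ell}F_\gm$. Combining these bounds,
\begin{equation}\label{eq:upper}
O_\gm^g\le e^{a\ell+\vartheta nv/2}F_\gm .
\end{equation}
On the other hand, $b_\gm\ge(s/p)^\ell$, so \eqref{eq:odds} gives $O_\gm^g\ge\exp\{nv/2-\ell(\lambda-\log k)\}$. Comparing this with \eqref{eq:upper}, and using $F_\gm\le1$, we find $(1-\vartheta)nv/2\le\ell\lambda$. Hence $nv/2\le2\ell\lambda$. Substituting this in \eqref{eq:upper},
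\[
W_\gm=k^{-\ell}O_\gm^g\le\exp\{\ell(a+2\vartheta\lambda-\log k)\}F_\gm\le F_\gm .
\]
Thus $\sum_{\gm\in\mathcal M_2}W_\gm\pto0$, and Theorem~\ref{thm:main} is proved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:proof2}

We use the following moment bound.

\begin{lemma}\label{lm:beta}
If $B\sim\mathrm{Beta}(\alpha_1,\alpha_2)$ and $0<\zeta<\alpha_1-1$, then
$\EE B^{-\zeta}\le\{(\alpha_1+\alpha_2)/(\alpha_1-\zeta-1)\}^{\alpha_2}$.
\end{lemma}

Condition on a design for which the events in (C2) and (C3) occur. All bounds below are uniform over such designs. Write $Q_\gm=Q_\gm^g$ and $N=\eta n/32$. By (C1), $\lambda\ge\log p$, $\omega\ge\eta\log p$ and $s\le N$. The event $E=\{\|\varepsilon\|^2\le2n,\ \|y\|\ge1\}$ holds w.h.p., and on it $\|y\|^2\le6ng$ and $Q_0\le8n$.

\begin{proof}[VSC over models with $|\gm|>N$]
As in \citet{CSV}, large models are excluded by their small prior mass. By \eqref{eq:angular},
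\[
M_\gm:=(1+g)^{-\rho_\gm/2}Q_\gm^{-n/2}\le f_\gm^g(u)\,\|y\|^{-n}.
\]
The density of $y$ is at most $(2\pi)^{-n/2}$. Integrating in polar coordinates over $1\le\|y\|^2\le6ng$ gives $\EE(M_\gm1_E)\le2^{-n/2}\log(6ng)/\Gamma(n/2)$. On $E$, in both versions,
\[
W_\gm\le e^{s(\lambda+1)}(8n)^{n/2}\,k^{-|\gm|}\binom p{|\gm|}^{-1}M_\gm .
\]
Using Stirling's formula, $\log g\le2\lambda$ and (C1), we obtain
\[
\EE\Big(1_E\sum_{|\gm|>N}W_\gm\Big)\le\exp\{O(n)+2s\lambda-N\log k\}\le\exp\Big\{O(n)-\frac{\eta n\log k}{64}\Big\}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[VSC over models with $|\gm|\le N$]
Put $m=|\gmo\setminus\gm|$, $J=\gm\setminus\gmo$, $d=|J|$, $\bar\gm=\gm\cup\gmo$ and $B_J=R_{\bar\gm}/R_0$. Then $Q_0/Q_{\bar\gm}\le1/B_J$. In both versions, the powers of $k$ and $1+g$ in $W_\gm$ contribute at most $(k\sqrt{1+g})^mq^{-d}$; in version (i) this uses $\rho_\gm\ge s-m$. Moreover,
\[
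b_\gm\le p^m\binom{s+d}d\Big/\binom{p-s}d\le p^m(2s)^d\Big/\binom{p-s}d ,
\]
and $pk\sqrt{1+g}=se^\lambda\le e^{2\lambda}$. Hence
\begin{equation}\label{eq:Wfixed}
W_\gm\le e^{2\lambda m}(2e^{-\omega})^d\binom{p-s}d^{-1}B_J^{-n/2}\left(\frac{Q_{\bar\gm}}{Q_\gm}\right)^{n/2}.
\end{equation}

\noindent
(i) \emph{The added covariates.} Let $S_d$ be the average of $B_J^{-n/2}$ over all sets $J$ of $d$ inactive covariates, and let $\kappa=1-\eta/8$. With $r=\rho_{\gmo\cup J}-s\le d$, we have $B_J\sim\mathrm{Beta}((n-s-r)/2,r/2)$ if $r\ge1$, and $B_J=1$ if $r=0$. For $d\le N$, $(n-s-r)/2-\kappa n/2-1\ge\eta n/64$. So Lemma~\ref{lm:beta} gives $\EE B_J^{-\kappa n/2}\le(32/\eta)^{d/2}$.

As $x\mapsto x^\kappa$ is subadditive, $\EE S_d^\kappa\le p^{\eta d/8}(32/\eta)^{d/2}$. By Markov's inequality and $\kappa\ge7/8$,
\[
\sum_{1\le d\le N}\PP\big(S_d>p^{\eta d/4}\big)\le\sum_{d\ge1}\Big(p^{-3\eta/32}\sqrt{32/\eta}\Big)^d\to0 .
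\]
Thus w.h.p.
\begin{equation}\label{eq:Sd}
(2e^{-\omega})^dS_d\le e^{-\omega d/2}\qquad\text{for all }0\le d\le N .
\end{equation}

\noindent
(ii) \emph{The omitted covariates.} We claim that w.h.p., for all $\gm\ne\gmo$,
\begin{equation}\label{eq:omit}
(Q_{\bar\gm}/Q_\gm)^{n/2}\le e^{\omega d/4-4\lambda m}.
\end{equation}
If $\omega d>16\lambda m$, this holds because the left side is at most one. Otherwise $m\ge1$ and (C3) applies, so $\Delta_\gm\ge272\lambda m/\eta$.

The unit vector $(I-P_\gm)\mu/\sqrt{\Delta_\gm}$ lies in the range of $P_{\bar\gm}-P_\gm$, and its inner product $Z_\gm$ with $\varepsilon$ is standard normal. There are at most $p^{m+d}$ models with given $(m,d)$. So a union bound shows that w.h.p., for all $\gm$ under consideration,
\[
Z_\gm^2\le4(m+d)\log p\le4(\lambda m+\omega d/\eta)\le68\lambda m/\eta\le\Delta_\gm/4 .
\]
Hence $Q_\gm-Q_{\bar\gm}\ge(\sqrt{\Delta_\gm}+Z_\gm)^2\ge\Delta_\gm/4$. On $E$ we have $Q_{\bar\gm}\le Q_0\le8n$. By Bernoulli's inequality and (C3),
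\[
\Big(\frac{Q_\gm}{Q_{\bar\gm}}\Big)^{n/2}\ge\Big(1+\frac{\Delta_\gm}{32n}\Big)^{n/2}\ge\Big(1+\frac{\Delta_\gm}n\Big)^{n/64}\ge e^{4\lambda m},
\]
which proves \eqref{eq:omit}.

\smallskip\noindent
(iii) \emph{Summation.} There are at most $s^m\le e^{\lambda m}$ choices of $\gmo\setminus\gm$. By \eqref{eq:Wfixed}--\eqref{eq:omit}, w.h.p.
\[
\sum_{\gm\ne\gmo,\ |\gm|\le N}W_\gm\le\sum_{(m,d)\ne(0,0)}e^{-\lambda m-\omega d/4}\to0 .\qedhere
\]
\end{proof}

\section{Supplement}\label{sec:supp}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lm:oracle}]
The level $t$ is recoverable, because $\sqrt{h/t}\,(y+\sqrt{t/h-1}\,z)$, with an independent $z\sim N(0,I)$, is an observation at level $h$.

We first make a general observation. Let $V$ be a function of $y$ with positive conditional density $\phi_\gm$ given $X$ and $\gmo=\gm$, for $|\gm|=s$. Suppose that some selector based on $(X,V)$ is consistent. For $|\gm|\ne s$, let $\phi_\gm$ be arbitrary probability densities, possibly depending on $X$. Then, for every $a\to\infty$,
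\begin{equation}\label{eq:general}
\sum_{\gm\ne\gmo}e^{-a||\gm|-s|}\,b_\gm\frac{\phi_\gm(V)}{\phi_{\gmo}(V)}\pto0 .
\end{equation}
To see this, let $\pi^*$ be the conditional distribution of $\gmo$ given $(X,V)$. Then
\[
\EE\,\pi^*(\gmo)=\EE\sum_\gm\pi^*(\gm)^2\ge\Big(\EE\max_\gm\pi^*(\gm)\Big)^2\to1,
\]
since no selector succeeds with probability above $\EE\max_\gm\pi^*(\gm)$. So $\pi^*(\gmo)\pto1$. Let $\bar\phi_j$ be the average of $\phi_\gm$ over $|\gm|=j$. The sum in \eqref{eq:general} equals
\[
\frac1{\pi^*(\gmo)}-1+\frac1{\pi^*(\gmo)}\sum_{j\ne s}e^{-a|j-s|}\frac{\bar\phi_j(V)}{\bar\phi_s(V)} .
\]
Given $X$, $V$ has density $\bar\phi_s$. So the sum over $j$ has mean at most $2/(e^a-1)\to0$, and \eqref{eq:general} follows.

\smallskip\noindent
\emph{Part (a).} Take $V=y$, and for every $\gm$ let $\phi_\gm$ be the density of $N(0,I+tP_\gm)$. If $\rho_0<s$, some $\gm\subset\gmo$ of size $s-1$ has $\phi_\gm=\phi_{\gmo}$. With $a=\log\{(p-s+1)/s\}$, its term in \eqref{eq:general} equals one. Hence $\rho_0=s$ w.h.p. By \eqref{eq:general} again, w.h.p.\ every $\gm\ne\gmo$ of size $s$ satisfies
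\[
1>\frac{\phi_\gm(y)}{\phi_{\gmo}(y)}=(1+t)^{(s-\rho_\gm)/2}\exp\Big\{-\frac{t(R_\gm-R_0)}{2(1+t)}\Big\},
\]
and so $R_\gm>R_0$. The column space of any model of rank at most $s$ lies in that of a model of size $s$, which gives (a).

\smallskip\noindent
\emph{Parts (b) and (c).} We have just seen that the minimizer of $R_\gm$ over $|\gm|=s$ is consistent. It depends on $y$ only through $u$, so \eqref{eq:general} applies with $V=u$. Taking $\phi_\gm=f_\gm^t$ for all $\gm$ gives (b). Taking $\phi_\gm=\tilde f_\gm$ for $|\gm|>s$ instead gives (c).

\smallskip\noindent
\emph{Part (d).} Note that $\lambda_0\ge\log(p/s)\to\infty$. Apply (b) with $t=h$ and $a=\lambda_0/2$, and consider the term of the empty model. As $\binom ps\ge(p/s)^s$ and $R_0\ge n/2$ w.h.p., we have w.h.p.
\[
\frac{s\lambda_0}2\le\frac n2\log\Big(1+\frac{y'P_0y}{Q_0^h}\Big)\le y'P_0y .
\]
The mean of $y'P_0y$ is at most $s(1+h)$. By Markov's inequality, $\lambda_0\le4(1+h)$ for large $n$.
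\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:noise}]
Let $U_i=\tilde Q_i/\bar Q_i-1$, and let $(\nu_i)_{i\ge1}$ be the probability vector proportional to $c_i(\bar Q_0/\bar Q_i)^{n/2}$. Put $U=U_0-\sum_i\nu_iU_i$. We have $\log(1+x)\le x$ for $x>-1$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. So, when $|U_0|\le1/2$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\frac{\sum_ic_i(\tilde Q_0/\tilde Q_i)^{n/2}}{\sum_ic_i(\bar Q_0/\bar Q_i)^{n/2}}
\ge\frac n2\sum_i\nu_i\log\frac{1+U_0}{1+U_i}\ge\frac n2\,(U-U_0^2).
\end{equation}

The variable $U$ is a polynomial of degree at most two in $z$, with mean zero. For such polynomials, Gaussian hypercontractivity states that $\EE U^4\le81(\EE U^2)^2$ \citep[Chapter~5]{Janson}. H\"older's inequality then gives $\EE|U|\ge(\EE U^2)^{1/2}/9$. Also $\EE|U|=2\EE\max(U,0)\le2\{\EE U^2\,\PP(U\ge0)\}^{1/2}$. Hence $\PP(U\ge0)\ge1/324$; this is trivially true if $U$ vanishes identically.

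Next, since $\bar Q_0=y'B_0y+\tau^2\tr B_0\ge\tau^2\|B_0\|n/2$,
\[
\var(\tilde Q_0)=4\tau^2\|B_0y\|^2+2\tau^4\tr(B_0^2)\le4\tau^2\|B_0\|\bar Q_0\le8\bar Q_0^2/n .
\]
Thus $\PP(nU_0^2>5184)\le1/648$. With probability at least $1/648$, both $U\ge0$ and $nU_0^2\le5184$. For $n\ge4\cdot5184$, \eqref{eq:jensen} then applies, and its right side is at least $-2592$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:beta}]
We have
\[
\EE B^{-\zeta}=\frac{\Gamma(\alpha_1+\alpha_2)/\Gamma(\alpha_1)}{\Gamma(\alpha_1-\zeta+\alpha_2)/\Gamma(\alpha_1-\zeta)} .
\]
Since $\log(x-1)\le(\log\Gamma)'(x)\le\log x$ for $x>1$, the numerator is at most $(\alpha_1+\alpha_2)^{\alpha_2}$ and the denominator is at least $(\alpha_1-\zeta-1)^{\alpha_2}$.
\end{proof}

\subsection{Proofs of the remaining results in Section \ref{sec:main}}

\begin{proof}[Proof of Corollary \ref{cor:uip}]
Here $\lambda=O(\log p)$ and $s/n=O(1/\log n)$, so (B1) and (B2) hold. With $h=(1-\epsilon)H$, we have $\lambda-\lambda_0=\log\log n+O(1)$ and $1/\lambda_0=O(1/\log n)$. By \eqref{eq:psi},
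\[
1\le A\le\exp\{(\lambda-\lambda_0)(2s/n+1/\lambda_0)\}\to1 .
\]
Apply Theorem~\ref{thm:main} with $\eta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:sharp}(a)]
Let $X$ have independent standard normal entries, and take
\[
s=\lfloor\log n\rfloor,\quad p=s^{3n},\quad g=h=(1+\epsilon)ns^{6s-1},\quad k=A_0^{n/(2s)},\quad H=(1-2\epsilon)A_0h .
\]
Then $h\le H$ for small $\epsilon$, and (B2) holds. So does (B1), since $s\lambda=O(ns\log s)$ and $n\log k\asymp n^2/s$. Also $e^{2s\lambda_0/n}=(1+o(1))s^{6s}$ and $e^{2s\lambda/n}=A_0e^{2s\lambda_0/n}$, so $A\to A_0$.

Under $\PP_t$ with $t\in\{h,H\}$, the law of large numbers gives $y'y/R_0=(1+o_p(1))st/n$. Under $\PP_H$, the empty model therefore has
\[
W_\emptyset^{2/n}\ge e^{2s\lambda/n}\frac{R_0}{y'y}\pto\frac1{(1-2\epsilon)(1+\epsilon)}>1,
\]
and the posterior probability of $\gmo$ tends to zero.

It remains to show that $h$ is recoverable. We claim that w.h.p.\ under $\PP_h$, every $\gm$ of size $s$ with $d=|\gm\setminus\gmo|\ge1$ satisfies
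\begin{equation}\label{eq:drop}
R_0/R_{\gm\cap\gmo}\le s^{-6d}/(1+\epsilon/2).
\end{equation}
For $d=s$, this follows from the estimate of $y'y/R_0$ above. For $d<s$, note that each $R_{\gmo\setminus\{j\}}-R_0$, $j\in\gmo$, is distributed as $(1+h)\chi_1^2$. All $s$ of these exceed $h/s^3$ with probability at least $1-s^{-1/2}$. So w.h.p.\ the left side of \eqref{eq:drop} is at most $2ns^3/h\le2s^{-2}s^{-6d}$, which proves the claim.

Given $(\gmo,X_{\gmo},y)$, rotation invariance of the other columns shows that $R_\gm/R_{\gm\cap\gmo}$ is $\mathrm{Beta}((n-s)/2,d/2)$. Apply Markov's inequality and Lemma~\ref{lm:beta} with $\zeta=(n-s)/2-2$. On the event \eqref{eq:drop}, the conditional probability that some $\gm\neq\gmo$ of size $s$ has $R_\gm\le R_0$ is at most
\[
\sum_{d=1}^s(sp)^dn^{d/2}s^{-6d\zeta}(1+\epsilon/2)^{-\zeta}\le s\big(\sqrt n\,s^{3s+13}\big)^s(1+\epsilon/2)^{-\zeta}\to0 .\qedhere
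\]
\end{proof}

\begin{proof}[Proof of Result \ref{res:sharp}(b)]
Let $x_1,x_2,z_1,\dots,z_{n-2}$ be an orthonormal basis. Let $\varphi_1,\dots,\varphi_{n-2}$ be equally spaced over $[\pi/6,\pi/3]$, and put $v_i=x_1\cos\varphi_i+x_2\sin\varphi_i$. The covariates are $x_1$, $x_2$ and the pairs $\{z_i,z_i+v_i\}$.

At level $n$, the variable $z_i'y$ is centred normal. Its variance is at least $n/2$ if $\gmo$ meets the $i$-th pair, and one otherwise. So thresholding $|z_i'y|$ at $2\sqrt{\log n}$ identifies w.h.p.\ the pairs met by $\gmo$. This leaves at most five candidate models. They span distinct planes for all values of the angles in $[\pi/6,\pi/3]$. By compactness, $\|(I-P_\gm)P_0\|$ is bounded away from zero for each wrong candidate $\gm$, uniformly in $\gmo$. Hence $\Delta_\gm\to\infty$ in probability, and $R_\gm-R_0=\Delta_\gm+O_p(\sqrt{\Delta_\gm}+1)$ is positive w.h.p. The candidate with the smallest $R_\gm$ is thus uniformly consistent.

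Now let $\gmo$ consist of $x_1$ and $x_2$, and let $H=o(n^2)$. With probability $1/6$, the line through $\mu$ has its angle in $[\pi/6,\pi/3]$. On this event, let $\varphi_i$ be the nearest angle, let $\gm$ be the $i$-th pair, and let $v_i^\perp$ be a unit vector in the true plane orthogonal to $v_i$. Then
\[
R_\gm-R_0=(y'v_i^\perp)^2-(y'z_i)^2,\qquad \mu'v_i^\perp=O_p(\sqrt H/n)=o_p(1).
\]
So $R_\gm-R_0$ converges in distribution to a difference of two independent $\chi_1^2$ variables. With probability at least $1/12-o(1)$, we have $W_\gm\ge1$, whatever $g$ and $k$ are.
\end{proof}

\begin{proof}[Proof of Result \ref{res:planes}]
Two true covariates share a plane with probability at most $s^2/n\to0$. If none do, the coordinates of $\mu$ along the directions of the true covariates are independent $N(0,h)$ variables. Choose $M$ with $r\sqrt{\log n}=o(M)$ and $M=o(\sqrt h/s)$. W.h.p.\ all these coordinates exceed $M$ in absolute value, and the projection of $\varepsilon$ on every plane has norm at most $2\sqrt{\log n}$. The $s$ planes carrying the longest projections of $y$ are then the active ones. In each of them, the projection makes an angle $o(1/r)$ with the line of the true covariate, which identifies that covariate. The second statement follows from Corollary~\ref{cor:uip}.
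\end{proof}

\subsection{Proof of Corollary \ref{cor:linear}}

\begin{proof}
Below, $c_1,c_2,c_3$ depend only on the fixed constants. We have $\lambda\le c_1\log n$, $\omega\ge\eta\log n$ and $\log k\ge\eta\log n$, so (C1) holds if $c$ is small. Assumption (C2) holds because the true covariates have a non-singular covariance matrix and $\|\mu\|^2\sim(\beta'\Sigma\beta)\chi_n^2$.

Consider the models in (C3) with $|\gmo\setminus\gm|=m\ge1$. They have $|\gm\setminus\gmo|\le16c_1m/\eta$. So there are at most $n^{c_2m}$ of them, and each has size at most $n/2$ if $c$ is small. Given $X_\gm$, we have $\Delta_\gm\sim v_\gm\chi^2_{n-\rho_\gm}$, where, for a row $x$ of $X$,
\[
v_\gm=\min_{\mathrm{supp}(\alpha)\subseteq\gm}\var\{x'(\beta-\alpha)\}\ge\tau\beta_{\min}^2m .
\]
Put $\xi=m\log n/n$. Apply the Chernoff bound $\PP(\chi_\nu^2\le\nu w/e)\le w^{\nu/2}$ with $\nu=n-\rho_\gm\ge n/2$ and $w=e^{-4(c_2+1)\xi}$. Its right side is at most $n^{-(c_2+1)m}$. By a union bound, w.h.p.\ all these models satisfy
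\[
\Delta_\gm/n\ge\delta me^{-c_3\xi},\qquad\text{where}\quad\delta=\frac{\tau\beta_{\min}^2}{2e},\quad c_3=\max\Big\{4(c_2+1),\frac{272c_1}\eta\Big\}.
\]
If $c\le1/(4c_3)$, then $e^{2c_3\xi}\le\sqrt n$. For large $n$, it follows that
\[
\delta me^{-c_3\xi}\ge\delta mn^{-1/2}e^{c_3\xi}\ge c_3\xi e^{c_3\xi}\ge e^{c_3\xi}-1 .
\]
Hence $n\log(1+\Delta_\gm/n)\ge c_3m\log n\ge272\lambda m/\eta$. This is (C3), and Theorem~\ref{thm:fixed} applies.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et al.(2016)]{ADM}
Agarwal, P., Dutta, S. and Mukhopadhyay, M. (2016). Bayesian variable selection for high-dimensional settings with grouped covariates. arXiv:1609.06031, revised version.

\bibitem[Cand\`es and Plan(2009)]{CP}
Cand\`es, E.~J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. \emph{Annals of Statistics}, 37, 2145--2177.

\bibitem[Castillo et al.(2015)]{CSV}
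Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43, 1986--2018.

\bibitem[Gao and Aragam(2025)]{GA}
Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

\bibitem[Guo et al.(2020)]{GZF}
Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Krzakala et al.(2012)]{KMSSZ}
Krzakala, F., M\'ezard, M., Sausset, F., Sun, Y. and Zdeborov\'a, L. (2012). Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices. arXiv:1206.3953.

\bibitem[Narisetty and He(2014)]{NH}
Narisetty, N.~N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. \emph{Annals of Statistics}, 42, 789--817.

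\bibitem[Ndaoud and Tsybakov(2020)]{NT}
Ndaoud, M. and Tsybakov, A.~B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Transactions on Information Theory}, 66, 2517--2532.

\bibitem[Reeves et al.(2019)]{RXZ}
Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

\bibitem[Rossell(2022)]{Rossell}
Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. \emph{Bayesian Analysis}, 17, 565--591. arXiv:1806.04071.

\bibitem[Shen et al.(2012)]{SPZ}
Shen, X., Pan, W. and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. \emph{Journal of the American Statistical Association}, 107, 223--232.

\bibitem[Tropp(2008)]{Tropp}
Tropp, J.~A. (2008). On the conditioning of random subdictionaries. \emph{Applied and Computational Harmonic Analysis}, 25, 1--24.

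\bibitem[Yang et al.(2016)]{YWJ}
Yang, Y., Wainwright, M.~J. and Jordan, M.~I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Annals of Statistics}, 44, 2497--2532.

\bibitem[Zellner(1986)]{Zellner}
Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, 233--243. North-Holland.

\bibitem[Zhang et al.(2026)]{ZLY}
Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

\end{thebibliography}

\end{document}
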